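# A Sharp Noise Threshold for a Class of Nonconvex and Nonsmooth Composite Problems with Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much noise can be tolerated in minimizing $f+h$ over $\mathbb R^N$, $N\ge2$. The function $f$ is convex and is known through an inexact first-order oracle with total error $\sigma$. The function $h$ is $\rho$-weakly convex and is known exactly. The task is to come within distance $r$ of a point having a subgradient of norm at most $\alpha$. Let $\beta$ be the ratio of $\sigma$ to $\max_{0\le s\le r}(\alpha s-\rho s^2/2)$. If $\beta<1$ and the initial gap and reported slopes are bounded, the number of oracle calls needed is independent of $N$. If $\beta>1$, every randomized method needs at least $\frac16((\beta+7)/8)^{(N-1)/2}$ calls, even when the global minimizer is the only stationary point. For $\beta\ge1$ and $r\ge2\sigma/\alpha$, under the same boundedness assumption, $\beta^{(N-1)/2}$ calls suffice up to polynomial factors. Under the Polyak–Łojasiewicz inequality with constant $\mu$, the corresponding threshold for the objective error is exactly $(1+\rho/\mu)\sigma$. Both thresholds equal those implied by the error bound of Wang, Pang, Wu and Zhang for their proximal bundle method with convexification parameter $\rho$.

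**Keywords:** nonconvex and nonsmooth; inexact oracles; lower bounds; noise threshold; near stationarity; Polyak–Łojasiewicz inequality

## 1. Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^N}\ \psi(x):=f(x)+h(x),\tag{1}$$

where $f$ is finite and convex, and $h+\frac\rho2\|\cdot\|^2$ is finite and convex for some $\rho>0$. The function $h$ is known exactly. Values and subgradients of $f$ come from an oracle whose errors are bounded but need not vanish, as in Lagrangian relaxation and stochastic programming. We denote the total error by $\sigma$ (see Section 2.2).

Bundle methods with such oracles reach $\sigma$-optimal points of convex problems [2,3]. Wang, Pang, Wu and Zhang [1] treated Problem (1) by combining noise management with the convexification technique of [4]. Other nonconvex bundle methods with inexact data are given in [5,6]. Theorems 1 and 2 of [1] state that, if the convexification parameter settles at a value $\eta\ge\rho$, then each accumulation point $\hat x$ of the serious points satisfies

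$$\psi(\hat x)\le\inf_y\Big\{\psi(y)+\frac\eta2\|y-\hat x\|^2\Big\}+\sigma.\tag{2}$$

Inequality (2) concerns an auxiliary function. In the best case $\eta=\rho$, it has two consequences for $\psi$ itself (see Lemma 1). First, $\hat x$ lies within distance $r$ of a point having a subgradient of norm at most $\alpha$, provided that

$$\sigma<\sigma^*(r,\alpha):=\max_{0\le s\le r}\Big(\alpha s-\frac\rho2s^2\Big)=\begin{cases}\alpha r-\rho r^2/2,& r\le\alpha/\rho,\\ \alpha^2/(2\rho),& r\ge\alpha/\rho.\end{cases}\tag{3}$$

Second, under the Polyak–Łojasiewicz (PL) inequality with constant $\mu$, the objective error is at most $(1+\rho/\mu)\sigma$.

Both conclusions look improvable. A global $\sigma$-minimizer has objective error at most $\sigma$, and it has the first property whenever $\sigma<\alpha r$. For such a point, any $\alpha>0$ can be obtained by enlarging $r$, whereas (3) gives nothing for $\alpha\le\sqrt{2\rho\sigma}$. We ask whether a better method can avoid these losses.

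To our knowledge, existing lower bounds do not answer this question. With exact oracles, the complexity of weakly convex problems is independent of the dimension [7,8], and Li and Pan [9] proved the matching deterministic lower bound. Kornowski and Shamir [10] showed that approaching approximately stationary points of general Lipschitz functions takes exponentially many exact calls. A related hardness result for Clarke regular functions is in [11]. By [7], no such result holds for exact oracles with fixed weak convexity modulus, Lipschitz constant and initial gap. Noise thresholds are known, up to logarithmic factors, for oracles returning only function values [12,13]. There the tolerable noise decreases with the dimension.

We show that avoiding either loss takes exponentially many calls. Write $\beta=\sigma/\sigma^*(r,\alpha)$. The results are the following.

- For $\beta>1$, every randomized method needs at least $\frac16((\beta+7)/8)^{(N-1)/2}$ calls (Theorem 2). Thus (3) is sharp, including its constant, for every radius. The hard objectives have compact level sets and a single stationary point.
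- Suppose that the initial gap and the reported slopes are bounded. Then the complexity is independent of $N$ for $\beta<1$. For $\beta\ge1$ and $r\ge2\sigma/\alpha$, it is at most $\beta^{(N-1)/2}$ up to polynomial factors (Theorem 1). In each fixed dimension, the power of $\beta$ matches the lower bound.
- Under the PL inequality, every objective error below $(1+\rho/\mu)\sigma$ requires exponentially many calls. Under the same boundedness assumption, every larger error is reached with a number of calls independent of $N$ (Theorem 3).
- For $\sigma>\alpha^2/(2\rho)$, an exponential lower bound independent of $r$ persists when $\nabla\psi$ is Lipschitz with any prescribed positive constant (Theorem 4).

The idea of cutting a channel into a cone along a hidden direction is due to Kornowski and Shamir [10]. Here the channel must be made weakly convex without losing any slope, and an oracle must conceal it with an error arbitrarily close to $\sigma^*$. Our proofs do not use the convergence analysis of [1].

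Section 2 gives the definitions and the oracle model. Section 3 presents an algorithm and the upper bounds. Section 4 proves the main lower bound. Section 5 contains consequences and extensions, and Section 6 concludes.

## 2. Preliminaries

We first collect some facts from variational analysis and geometry, and then describe the oracle. Throughout, $N\ge2$, the norm is Euclidean, $B(x,s)$ is a closed ball, and $C$ denotes an absolute constant.

### 2.1. Preliminary

A function $\psi$ is *$\rho$-weakly convex* if $\psi+\frac\rho2\|\cdot\|^2$ is finite and convex. Its limiting subdifferential $\partial\psi(x)$ then consists of the vectors $p$ such that

$$\psi(y)\ge\psi(x)+\langle p,y-x\rangle-\frac\rho2\|y-x\|^2\quad\text{for all }y.\tag{4}$$

We write $|\partial\psi|(x)=\operatorname{dist}(0,\partial\psi(x))$ and $\psi^*=\inf\psi$. If $|\partial\psi|(x)>0$, the directional derivative of $\psi$ at $x$ in some unit direction equals $-|\partial\psi|(x)$.

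**Definition 1.** Let $r,\alpha,\mu>0$. A point $x$ is *$(r,\alpha)$-nearly stationary* if $|\partial\psi|(y)\le\alpha$ for some $y\in B(x,r)$. The function $\psi$ is *$\mu$-PL* if $\psi^*$ is finite and $|\partial\psi|^2\ge2\mu(\psi-\psi^*)$ on $\mathbb R^N$.

The next lemma is a standard form of Ekeland's principle [14].

**Lemma 1.** *Let $\psi$ be weakly convex.*

*(i) If $x$ is not $(r,\alpha)$-nearly stationary and $0<s\le r$, then some $y$ with $\|y-x\|=s$ satisfies $\psi(x)-\psi(y)\ge\alpha s$.*

*(ii) If $\psi$ is $\mu$-PL, $\psi(x)-\psi^*>\frac\mu2D^2$ and $0<s\le D$, then some $y\in B(x,s)$ satisfies $\psi(x)-\psi(y)\ge\mu Ds-\frac\mu2s^2$.*

**Proof.** (i) Minimize $\psi+\alpha\|\cdot-x\|$ over $B(x,s)$. An interior minimizer would have $|\partial\psi|\le\alpha$. Hence a minimizer lies on the boundary, and comparing its value with that at $x$ proves the claim.

(ii) Put $\phi=\sqrt{2(\psi-\psi^*)/\mu}$, so that $\phi(x)>D$. Wherever $\phi>0$, its derivative in some unit direction is at most $-1$. For $0<\kappa<1$, a minimizer $y$ of $\phi+\kappa\|\cdot-x\|$ over $B(x,s)$ therefore lies on the boundary or has $\phi(y)=0$. In both cases $\phi(y)\le\phi(x)-\kappa s$. Letting $\kappa\to1$ gives $\min_{B(x,s)}\phi\le\phi(x)-s$. The corresponding decrease of $\psi$ is at least $\mu\phi(x)s-\frac\mu2s^2$. □

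**Lemma 2.** *(i) If $w$ is uniform on the unit sphere, $\|u\|=1$ and $0\le c<1$, then*

$$\Pr[\langle u,w\rangle\ge c]\le\tfrac12(1-c^2)^{(N-1)/2}.$$

*(ii) Let $0<t\le s$. The boundary of $B(0,s)$ can be covered by at most $CN^2(s/t)^{N-1}$ balls of radius $t$. The whole ball can be covered by at most $CN^{5/2}(s/t)^N$ such balls. In both cases the centers can be taken in $B(0,s)$.*

**Proof.** (i) Write $c=\cos\vartheta$. The substitution $\sin\varphi=\sin\vartheta\sin\varphi'$ has $d\varphi\le\sin\vartheta\,d\varphi'$, so

$$\int_0^\vartheta\sin^{N-2}\varphi\,d\varphi\le\sin^{N-1}\vartheta\int_0^{\pi/2}\sin^{N-2}\varphi'\,d\varphi'.$$

Dividing by $\int_0^\pi\sin^{N-2}\varphi\,d\varphi$ gives the claim.

(ii) For $N\ge4$, Böröczky and Wintsche [15] cover the sphere by caps of any acute angular radius $\vartheta$ with density $O(N\log N)$. Each cap has normalized measure at least $\sin^{N-1}\vartheta/\sqrt{2\pi N}$ and lies in a ball of radius $s\sin\vartheta$. This gives the first bound. The second is the theorem of Rogers [16] for $N\ge9$. The case $t=s$ is trivial, and maximal $t$-separated sets give both bounds in the remaining dimensions. Projecting the centers onto $B(0,s)$ preserves the coverings. □

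### 2.2. Inexact Information and Oracle Model

As in (2a)–(2c) of [1], a call at $v$ returns $(f_v,g_v)$ with

$$f_v\ge f(v)-\bar\theta,\qquad f(y)\ge f_v+\langle g_v,y-v\rangle-\bar\varepsilon\quad\text{for all }y.\tag{5}$$

The *noise level* is $\sigma=\bar\theta+\bar\varepsilon\ge0$. Adding a constant to $f$ changes none of our tasks, so we may assume $\bar\varepsilon=0$ and $\bar\theta=\sigma$.

Fix a selection $h'(v)\in\partial h(v)$. The *reported value* and *reported slope* are $b_v=f_v+h(v)$ and $p_v=g_v+h'(v)$. By (4) and (5),

$$b_v\ge\psi(v)-\sigma,\qquad b_v+\langle p_v,y-v\rangle-\frac\rho2\|y-v\|^2\le\psi(y)\quad\text{for all }y.\tag{6}$$

All our lower bounds use $h=-\frac\rho2\|\cdot\|^2$ and the initial point $x^0=0$. For this $h$, every $\rho$-weakly convex $\psi$ has the form (1). Moreover, every pair satisfying (6) comes from an answer satisfying (5), namely $f_v=b_v+\frac\rho2\|v\|^2$ and $g_v=p_v+\rho v$.

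A *method* knows $h$ and the constants of the problem class. It may use randomness and unlimited computation, call the oracle anywhere, and output any point. It *solves* a task on a class if it succeeds with probability at least $2/3$ for every function and oracle in the class. Only calls to the oracle for $f$ are counted.

## 3. Algorithm

The upper bounds use the following assumption, in which the length $D$ will be specified for each task.

**Assumption 1.** We have $\psi(x^0)-\psi^*\le\Delta$. Moreover, $\|p_v\|\le L$ whenever $v$ is within distance $2D$ of the level set $T=\{x:\psi(x)\le\psi(x^0)+\sigma\}$.

---

**Algorithm 1** (Descent by convexified probes)

**Step 0 (Initialization).** Choose $0<t\le s\le D$, a finite set $Z\subset B(0,s)$ and $\delta>0$. Put $G=L+\rho t$ and $J=\lceil(Gt/\delta)^2\rceil$. Set $\hat x=x^0$, call the oracle there, and store $b_{\hat x}$.

**Step 1 (Probing).** For each $z\in\hat x+Z$, set $v_1=z$. For $j=1,\dots,J$, call the oracle at $v_j$, put $d_j=p_{v_j}+\rho(v_j-z)$, and let $v_{j+1}$ be the projection of $v_j-\delta d_j/G^2$ onto $B(z,t)$.

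**Step 2 (Descent testing).** If a point $v$ evaluated in Step 1 has $b_v\le b_{\hat x}-\delta$, declare a serious step: set $\hat x=v$, store $b_v$, and return to Step 1. Otherwise output $\hat x$.

---

**Remark 1.** For $Z=\{0\}$ and $t=s$, Step 1 is the subgradient method on a convexified subproblem. For $t<s$, we cover the search region by smaller balls, as is classical in global optimization [17]. This costs more calls but reduces the convexification error from $\frac\rho2s^2$ to $\frac\rho2t^2$.

**Lemma 3.** *Under Assumption 1, Algorithm 1 stops after at most $1+(1+(\Delta+\sigma)/\delta)\,|Z|\,J$ calls. Its output satisfies*

$$\psi(\hat x)-\psi(y)<\sigma+\frac\rho2t^2+2\delta\quad\text{for all }y\in\hat x+Z+B(0,t).\tag{7}$$

**Proof.** By (6), $b_{x^0}\le\psi(x^0)$ and every reported value is at least $\psi^*-\sigma$. Hence there are at most $(\Delta+\sigma)/\delta$ serious steps. Every center lies in $T$, because $\psi(\hat x)\le b_{\hat x}+\sigma\le\psi(x^0)+\sigma$. Therefore $\|d_j\|\le G$.

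Fix a probe center $z$ and $y\in B(z,t)$. Summing the inequalities

$$\|v_{j+1}-y\|^2\le\|v_j-y\|^2-\frac{2\delta}{G^2}\langle d_j,v_j-y\rangle+\frac{\delta^2}{G^2}$$

shows that $\langle d_j,v_j-y\rangle\le\delta$ for some $j$. The second inequality of (6) can be written as

$$b_{v_j}+\frac\rho2\|v_j-z\|^2+\langle d_j,y-v_j\rangle\le\psi(y)+\frac\rho2\|y-z\|^2.$$

Thus $b_{v_j}\le\psi(y)+\frac\rho2t^2+\delta$. At termination, $\psi(\hat x)-\sigma\le b_{\hat x}<b_{v_j}+\delta$, which gives (7). □

**Theorem 1.** *Let Assumption 1 hold with $D=r$, and put $\beta=\sigma/\sigma^*(r,\alpha)$. With suitable parameters, Algorithm 1 finds an $(r,\alpha)$-nearly stationary point in each of the following cases.*

*(i) If $\beta<1$, the number of calls is bounded independently of $N$.*

*(ii) If $\beta\ge1$ and $r\ge2\sigma/\alpha$, then $\beta=2\rho\sigma/\alpha^2$ and the number of calls is at most*

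$$CN^5\Big(1+\frac\Delta\sigma\Big)\Big(1+\frac{L^2}{\rho\sigma}\Big)\beta^{(N-1)/2}.\tag{8}$$

**Proof.** By Lemmas 1(i) and 3, it suffices that $Z+B(0,t)$ covers the boundary of $B(0,s)$ and that $\sigma+\frac\rho2t^2+2\delta=\alpha s$.

(i) Take $s=t=\min\{r,\alpha/\rho\}$, $Z=\{0\}$ and $\delta=(\sigma^*-\sigma)/2$.

(ii) If $r<\alpha/\rho$, then $\sigma^*>\alpha r/2\ge\sigma$, contrary to $\beta\ge1$. Hence $\sigma^*=\alpha^2/(2\rho)$. Take

$$s=\frac{2\sigma}\alpha,\qquad\frac\rho2t^2=\frac{N\sigma}{N+1},\qquad2\delta=\frac\sigma{N+1}.$$

Then $(s/t)^2=(1+1/N)\beta$, so Lemma 2(ii) provides $Z$ with $|Z|\le CN^2\beta^{(N-1)/2}$. Also $J\le CN^2(1+L^2/(\rho\sigma))$. Lemma 3 now gives (8). □

## 4. Lower Bound Theory

We first construct the objective, then give a criterion for hiding its minimizer, and finally construct the oracle. In Lemmas 4–6 we take $\rho=1$. A *paraboloid* means a quadratic function with Hessian $-I$.

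Let $\alpha,\mu\ge0$, not both zero, and put

$$\chi(t)=\alpha t+\frac\mu2t^2,\qquad\text{so that}\qquad\chi'(t)^2=\alpha^2+2\mu\chi(t).\tag{9}$$

For a unit vector $w$ and a length $\ell\ge0$, define

$$U(y)=\begin{cases}\chi(\ell-s),&y=sw,\ 0\le s\le\ell,\\ \chi(\ell+\|y\|),&\text{otherwise.}\end{cases}$$

Thus $U$ increases with $\|y\|$, except along one segment where it descends to zero. Let $F$ be the largest convex function below $U+\frac12\|\cdot\|^2$, and put

$$\Phi=F-\tfrac12\|\cdot\|^2.$$

This is the proximal hull of $U$ [18]. Taking such a hull can in general create stationary points. The next lemma shows that here it loses no slope.

**Lemma 4.** *The function $\Phi$ is $1$-weakly convex and has the following properties.*

*(i) For all $x$, $\chi(\|x-\ell w\|)\le\Phi(x)\le U(x)\le\chi(\ell+\|x\|)$. In particular, $\Phi$ has compact level sets, and $\ell w$ is its unique minimizer, with value $0$.*

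*(ii) Every paraboloid below $U$ is below $\Phi$.*

*(iii) For all $x\ne\ell w$, we have $|\partial\Phi|(x)^2\ge\alpha^2+2\mu\Phi(x)$.*

**Proof.** The function $\chi(\|\cdot-\ell w\|)$ is convex and lies below $U$ by the triangle inequality. A paraboloid becomes affine when $\frac12\|\cdot\|^2$ is added. Weak convexity, (i) and (ii) therefore follow from the definition of $F$.

For (iii), let $x\ne\ell w$ and $p\in\partial\Phi(x)$. By (4),

$$\Pi(y):=\Phi(x)+\langle p,y-x\rangle-\tfrac12\|y-x\|^2\le U(y)\quad\text{for all }y.$$

The function $U+\frac12\|\cdot\|^2$ is lower semicontinuous and grows superlinearly. Hence there is a convex combination $x=\sum_it_iy_i$, with all $t_i>0$, such that $F(x)=\sum_it_i(U(y_i)+\frac12\|y_i\|^2)$ [18, Corollary 3.47]. Since $\Pi+\frac12\|\cdot\|^2$ is affine and equals $F$ at $x$, every $y_i$ belongs to the contact set $\Gamma=\{y:\Pi(y)=U(y)\}$. Thus $x\in\operatorname{conv}\Gamma$.

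Consider

$$A_1(y)=\chi(\ell+\|y\|)-\Pi(y)\quad(y\in\mathbb R^N),\qquad A_2(s)=\chi(\ell-s)-\Pi(sw)\quad(0\le s\le\ell).$$

Both functions are nonnegative and strictly convex, so each has at most one zero. Hence $\Gamma$ has at most one point on the segment $[0,\ell w]$ and at most one point off it.

*Case 1: $\Gamma$ has no point off the segment.* Then $x=sw$ with $s<\ell$ and $A_2(s)=0$. It follows that $A_2'(s)\ge0$, that is, $\langle p,w\rangle\le-\chi'(\ell-s)$. Since $\Phi(x)=\chi(\ell-s)$, identity (9) gives the claim.

*Case 2: $\Gamma$ contains a point $\lambda u$ off the segment, where $\lambda>0$ and $\|u\|=1$.* This point minimizes $A_1$, so $\nabla\Pi(\lambda u)=\chi'(\ell+\lambda)u$. For $t\ge0$, the function $A_1(tu)$ is a quadratic polynomial with leading coefficient $(1+\mu)/2$ and a double root at $\lambda$. Therefore

$$A_2(0)=A_1(0)=\frac{1+\mu}2\lambda^2.$$

If also $sw\in\Gamma$ with $0<s\le\ell$, then $A_2(s)=0$ and $A_2'(s)\le0$, so

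$$A_2(0)=-sA_2'(s)+\frac{1+\mu}2s^2\ge\frac{1+\mu}2s^2.$$

Hence $s\le\lambda$. We conclude that $\Gamma\subset B(0,\lambda)$, and so $\|x\|\le\lambda$. Since $p=\nabla\Pi(\lambda u)+\lambda u-x$,

$$\langle p,u\rangle=\chi'(\ell+\lambda)+\lambda-\langle x,u\rangle\ge\chi'(\ell+\lambda).$$

By (i), $\Phi(x)\le\chi(\ell+\lambda)$. Identity (9) again gives the claim. □

The following lemma is the usual argument for hiding a random direction, as in [10,12].

**Lemma 5.** *Let $0<c<1$ and $0<r<S$, and let $\psi_w$ be a $1$-weakly convex function for each unit vector $w$. Suppose that a rule $v\mapsto(b_v,p_v)$, independent of $w$, satisfies (6) for $\psi_w$ whenever*

$$|\langle v,w\rangle|\le c\|v\|.\tag{10}$$

*Let the oracle for $\psi_w$ follow this rule when (10) holds and answer exactly otherwise. Then, for every method making at most $n$ calls, there is a $w$ for which its output $x$ satisfies*

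$$\Pr\big[\|x-Sw\|\le r\big]\le n(1-c^2)^{(N-1)/2}+\tfrac12(r/S)^{N-1}.\tag{11}$$

**Proof.** Fix the random seed and answer every call by the rule. This produces query points $v_1,\dots,v_n$ and an output $\bar x$ that do not depend on $w$.

Now draw $w$ uniformly. If every $v_j$ satisfies (10), the run on $\psi_w$ coincides with this run. By Lemma 2(i), this fails with probability at most $n(1-c^2)^{(N-1)/2}$.

The inequality $\|\bar x-Sw\|\le r$ requires $\bar x\ne0$ and $\langle\bar x,w\rangle\ge\|\bar x\|\sqrt{1-r^2/S^2}$. It therefore has probability at most $\frac12(r/S)^{N-1}$. Averaging over the seed proves (11) on average over $w$, and hence for some $w$. □

We now take $\alpha=1$ and $\mu=0$. Given $S>0$, set

$$a=\min\{S,1\},\qquad\ell=S-a,\qquad\psi_w(x)=\Phi(x-aw)-\ell.\tag{12}$$

The minimizer of $\psi_w$ is $Sw$, and $|\partial\psi_w|\ge1$ elsewhere. Put $\sigma_0=\sigma^*(S,1)=a-a^2/2$, and note that $a\le2\sigma_0$.

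**Lemma 6.** *Let $0<c<1$ and $\sigma\ge\sigma_0\big(1+\frac{8c^2}{1-c^2}\big)$. With $R=\sqrt{\|v\|^2+a^2}$, the rule*

$$b_v=R+\frac{ac\|v\|}R-\sigma,\qquad p_v=\frac vR$$

*satisfies (6) for the function (12) whenever (10) holds.*

**Proof.** Write $v=\lambda u$ with $\lambda\ge0$ and $\|u\|=1$, choosing $u\perp w$ if $v=0$. Put

$$k=\lambda/R,\qquad m=a/R,\qquad\gamma=\langle u,w\rangle.$$

Then $k^2+m^2=1$ and $|\gamma|\le c$. By Lemma 4(i),

$$\psi_w(v)\le\|v-aw\|\le\sqrt{R^2+2ac\lambda}\le R+ack=b_v+\sigma.$$

This is the first inequality of (6).

Let $\Pi$ be the paraboloid in the second inequality. Since $R-k\lambda=am$,

$$\Pi(y)+\sigma=am+ack+k\langle u,y\rangle-\tfrac12\|y-v\|^2.$$

By Lemma 4(ii), it suffices to prove that $\Pi(y)\le\|y-aw\|$ for all $y$ and, if $S>1$, that $\Pi(sw)\le1-s$ for $1\le s\le S$.

*The cone.* Let $w'=w-\gamma u$, so that $w'\perp u$ and $1-c^2\le\|w'\|^2\le1$. The vector $ku-amw'$ has norm at most one. Taking its inner product with $y-aw$ gives

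$$\|y-aw\|\ge k\langle u,y\rangle-a\gamma k-am\langle w',y-v\rangle+a^2m\|w'\|^2.$$

Maximizing over $y-v$, we obtain

$$\begin{aligned}\Pi(y)+\sigma-\|y-aw\|&\le am+2ack-a^2\|w'\|^2\Big(m-\frac{m^2}2\Big)\\&\le\sigma_0-a(1-m)+\frac{a^2}2(1-m)^2+2ack+\frac{a^2c^2}2\\&\le\sigma_0+a\Big(-\frac{k^2}2+2ck+\frac{c^2}2\Big)\\&\le\sigma_0+\frac52ac^2\le\sigma_0(1+5c^2)\le\sigma.\end{aligned}$$

The second line uses $m-\frac12m^2=\frac12-\frac12(1-m)^2$. The third uses $a\le1$ and $(1-m)-\frac12(1-m)^2=\frac12k^2$.

*The segment.* Here $a=1$ and $\sigma_0=1/2$. We use $m-1\le-k^2/2$ and maximize first over $s$, and then over $\lambda$ with $k$ held fixed. For $s\ge0$ this gives

$$\begin{aligned}\Pi(sw)+\sigma-(1-s)&\le-\frac{k^2}2+ck+s(1+ck+c\lambda)-\frac{s^2}2-\frac{\lambda^2}2\\&\le-\frac{k^2}2+ck+\frac{(1+ck)^2}{2(1-c^2)}\\&=\frac12+\Big(2ck-\frac{1-c^2}2k^2\Big)+\frac{c^2(1+ck)^2}{2(1-c^2)}.\end{aligned}$$

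Each of the last two terms is at most $2c^2/(1-c^2)$, so the total is at most $\sigma$. □

**Theorem 2.** *Let $\rho,r,\alpha>0$ and $\beta=\sigma/\sigma^*(r,\alpha)>1$. Every method that solves the task of finding an $(r,\alpha)$-nearly stationary point of (1) needs at least*

$$\frac16\Big(\frac{\beta+7}8\Big)^{(N-1)/2}\tag{13}$$

*calls in the worst case. This holds already on the instances with the following properties:*

- *$h=-\frac\rho2\|\cdot\|^2$, and $\psi$ has compact level sets;*
- *$\psi$ has a unique minimizer, and $|\partial\psi|>\alpha$ at every other point;*
- *Assumption 1 holds with $\Delta=2\alpha r$, $L=3\alpha+3\sqrt{\rho\alpha r}$ and any $D$.*

**Proof.** Suppose that the method makes at most $n$ calls, where $n$ is smaller than (13). By continuity, there are $\alpha'\in(\alpha,1.4\alpha)$ and $S\in(r,1.4r)$ such that $\beta'=\sigma/\sigma^*(S,\alpha')>1$ and $n<\frac16((\beta'+7)/8)^{(N-1)/2}$.

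Measure lengths in units of $\alpha'/\rho$ and values in units of $\alpha'^2/\rho$. This leaves $\beta'$ unchanged and makes $\rho=\alpha'=1$. Use the functions (12), and define $c$ by $1-c^2=8/(\beta'+7)$. The hypothesis of Lemma 6 then holds with equality.

By Lemma 4(iii), every $(r,\alpha)$-nearly stationary point lies in $B(Sw,r)$. By Lemma 5, for some $w$ the method succeeds with probability less than $\frac16+\frac12=\frac23$.

It remains to check Assumption 1. Lemma 4(i) gives $\psi_w(0)-\psi_w^*=S$ and

$$\|x-Sw\|\le\psi_w(x)-\psi_w^*\le\|x-Sw\|+2\ell.$$

For $p\in\partial\psi_w(x)$, inequality (4) with $y=x+p$ yields $\frac12\|p\|^2\le\|p\|+2\ell$. Hence $\|p\|\le2+2\sqrt S$. The slopes in Lemma 6 have norm at most one. In the original units, the initial gap is $\alpha'S\le2\alpha r$, and all reported slopes have norm at most $2\alpha'+2\sqrt{\rho\alpha'S}\le L$. □

## 5. Consequences and Extensions

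This section has three parts. We first combine Theorems 1 and 2, and then apply the construction to PL problems and to smooth problems.

### 5.1. Noise Level and Solution Accuracy

**Corollary 1.** *Let $\beta=2\rho\sigma/\alpha^2>1$, $r\ge2\sigma/\alpha$, $\Delta\ge2\alpha r$ and $L\ge3\alpha+3\sqrt{\rho\alpha r}$. Let $Q$ be the least number of calls needed to find an $(r,\alpha)$-nearly stationary point under Assumption 1 with $D=r$. Suppose that $\Delta/\sigma$ and $L^2/(\rho\sigma)$ stay bounded.*

*(i) For each fixed $N$, we have $Q=\Theta\big((\sqrt{\rho\sigma}/\alpha)^{N-1}\big)$.*

*(ii) As $N\to\infty$, the number $Q$ is polynomially bounded in $N$ if and only if $\beta=1+O(\log N/N)$.*

**Proof.** The number $Q$ lies between (13) and (8), and $(\beta+7)/8\ge\max\{\beta/8,\beta^{1/8}\}$. □

For example, the choice $r=2\sigma/\alpha$, $\Delta=4\sigma$ and $L=9\sqrt{\rho\sigma}$ meets the hypotheses for every $\beta>1$.

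The next corollary shows that the attainable distance to a solution is discontinuous in the noise level.

**Corollary 2.** *Consider objectives that attain their minimum and have $|\partial\psi|\ge\alpha$ at all nonminimizers. The task is to come within distance $r>0$ of a minimizer. Put*

$$r_0=\begin{cases}\big(\alpha-\sqrt{\alpha^2-2\rho\sigma}\big)/\rho,&\sigma<\alpha^2/(2\rho),\\+\infty,&\sigma>\alpha^2/(2\rho).\end{cases}$$

*If $r>r_0$, a number of calls independent of $N$ suffices under Assumption 1 with $D=r$. If $r<r_0$, exponentially many calls in $N$ are needed, even with $\Delta$ and $L$ independent of $N$.*

**Proof.** If $r>r_0$, then $\sigma<\sigma^*(r,\alpha'')$ for some $\alpha''<\alpha$. Apply Theorem 1(i) with $\alpha''$. If $r<r_0$, then $\sigma>\sigma^*(r,\alpha)$, and the instances of Theorem 2 belong to the class. □

Thus $r_0$ stays below $\alpha/\rho$ as $\sigma$ increases to $\alpha^2/(2\rho)$, and is infinite beyond that level.

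### 5.2. Application to Polyak–Łojasiewicz Problems

**Theorem 3.** *Let $\mu,E>0$ and $\beta=(1+\rho/\mu)\sigma/E$. Consider the task of finding $x$ with $\psi(x)-\psi^*\le E$ for $\mu$-PL objectives. In (i) and (ii), let Assumption 1 hold with $D=\sqrt{2E/\mu}$.*

*(i) If $\beta<1$, a number of calls independent of $N$ suffices.*

*(ii) If $\beta\ge1$ and $E>\sigma$, then $C'N^{11/2}\big(\frac{\rho\sigma}{\mu(E-\sigma)}\big)^{N/2}$ calls suffice, where $C'$ does not depend on $N$.*

*(iii) If $\beta>1$, every method needs at least $\frac16\big(\frac{(\beta+1)^2}{4\beta}\big)^{(N-1)/2}$ calls. The hard instances have compact level sets and satisfy Assumption 1 with constants independent of $N$.*

**Proof.** By Lemmas 1(ii) and 3, Algorithm 1 succeeds if $Z+B(0,t)$ covers $B(0,s)$ and

$$\sigma+\frac\rho2t^2+2\delta=\mu Ds-\frac\mu2s^2.$$

(i) Take $s=t=\mu D/(\mu+\rho)$, $Z=\{0\}$ and $2\delta=\mu E/(\mu+\rho)-\sigma$.

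(ii) Put $\zeta=\sigma(E-\sigma)/E$. Take $s=\sigma D/E$, $\frac\rho2t^2=N\zeta/(N+1)$ and $2\delta=\zeta/(N+1)$. Then

$$\Big(\frac st\Big)^2=\Big(1+\frac1N\Big)\frac{\rho\sigma}{\mu(E-\sigma)}\ge1.$$

Lemmas 2(ii) and 3 give the stated bound.

(iii) Dividing the objective by $\rho$, we may assume $\rho=1$. Suppose that a method makes at most $n$ calls, where $n$ is below the stated bound. Choose $S\in(D,2D)$ so close to $D$ that $\beta'=2(1+\mu)\sigma/(\mu S)^2>1$ and $n$ is still below the bound with $\beta'$ in place of $\beta$.

Let $\psi_w=\Phi$, with $\alpha=0$ and $\ell=S$. This function is $\mu$-PL by Lemma 4(iii). Write $v=\lambda u$ with $\lambda=\|v\|$, taking $u=0$ if $v=0$, and put

$$\Pi_v(y)=\chi(\ell+\lambda)+\chi'(\ell+\lambda)\langle u,y-v\rangle-\tfrac12\|y-v\|^2.$$

By convexity, $\Pi_v\le\chi(\ell+\|\cdot\|)$. For any $\chi$ of the form (9), expansion gives

$$\Pi_v(sw)-\chi(\ell-s)=\chi'(\ell)(1+\gamma)s-\frac{1+\mu}2\big(\lambda^2-2\gamma\lambda s+s^2\big),\tag{14}$$

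where $\gamma=\langle u,w\rangle$. For $s\ge0$, this expression is nondecreasing in $\gamma$. If $\gamma\le c:=(\beta'-1)/(\beta'+1)$, it is therefore at most

$$\mu S(1+c)s-\frac{1+\mu}2(1-c^2)s^2\le\frac{\mu^2S^2}{2(1+\mu)}\cdot\frac{1+c}{1-c}=\sigma.$$

Thus $\Pi_v-\sigma\le U$ whenever (10) holds. By Lemma 4(i) and (ii), the rule

$$b_v=\chi(\ell+\lambda)-\sigma,\qquad p_v=\chi'(\ell+\lambda)u$$

then satisfies (6). By Lemma 4(i), a successful output lies in $B(Sw,D)$. Since $1-c^2=4\beta'/(\beta'+1)^2$, Lemma 5 shows that the success probability is less than $2/3$ for some $w$.

Finally, Lemma 4(i) bounds the initial gap, the radius of $T$ and the values of the convex function $F$ on every ball, independently of $N$ and $w$. Hence the subgradients and the reported slopes near $T$ are bounded in the same way. □

For instance, if $\rho>\mu$, the cost of reaching the error $2\sigma$ lies between $\frac16(\rho/(8\mu))^{(N-1)/2}$ and $C'N^{11/2}(\rho/\mu)^{N/2}$.

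### 5.3. Application to Smooth Problems

The threshold $\alpha^2/(2\rho)$ is not caused by nonsmoothness of the objective.

**Theorem 4.** *Let $\sigma>\alpha^2/(2\rho)$ and $M>0$. There is $q>1$, depending only on $\rho\sigma/\alpha^2$ and $M/\rho$, with the following property. For every $r>0$ and $N\ge2$, finding an $(r,\alpha)$-nearly stationary point of (1) takes at least $\frac16q^{N-1}$ calls, even if $\psi$ has compact level sets and an $M$-Lipschitz gradient.*

**Proof.** Define $\alpha'$ by $\alpha'^2=(\alpha^2+2\rho\sigma)/2$, and rescale so that $\rho=\alpha'=1$. Then $\alpha<1$ and $\sigma>1/2$. Take $\chi(t)=t$ in Lemma 4, and form the Moreau envelope

$$\Phi^\sharp(x)=\min_y\{\Phi(y)+\|x-y\|^2\}=\min_y\{F(y)+\tfrac12\|y-2x\|^2\}-\|x\|^2.$$

The minimizer is $y=\operatorname{prox}_F(2x)$, and $\nabla\Phi^\sharp(x)=2(x-y)\in\partial\Phi(y)$. This gradient is $2$-Lipschitz because $I-2\operatorname{prox}_F$ is nonexpansive. By Lemma 4, $\Phi^\sharp$ has compact level sets, and $\|\nabla\Phi^\sharp(x)\|<1$ implies $\|x-\ell w\|<1/2$.

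If $\lambda\ge3$ and $\gamma\le1/2$, the right side of (14) is at most $\frac32s-\frac12\lambda s\le0$ for $s\ge0$. Lemma 4 then gives $\Phi(\lambda u)=\ell+\lambda$ and $u\in\partial\Phi(\lambda u)$. Hence $y=\lambda u$ is the minimizer for $x=(\lambda+\frac12)u$, and

$$\Phi^\sharp(x)=\ell+\|x\|-\tfrac14,\qquad\nabla\Phi^\sharp(x)=\frac x{\|x\|}\qquad\text{if }\|x\|\ge\tfrac72\text{ and }\langle x,w\rangle\le\tfrac12\|x\|.\tag{15}$$

Since $\sigma>1/2$, we can choose $K>2$ large and then $c\in(0,1/2]$ small so that

$$\frac2K\le M,\qquad20Kc+\frac{(1+2c)^2}{2(1-2/K)}\le\sigma.\tag{16}$$

These choices do not depend on $\ell$, $r$ or $N$. Put $a=5K$ and

$$\psi_w(x)=K\Big[\Phi^\sharp\Big(\frac{x-aw}K\Big)-\ell+\frac14\Big].$$

The gradient of $\psi_w$ is $(2/K)$-Lipschitz, so $\psi_w$ is $1$-weakly convex.

Let $v$ satisfy (10), and put $P=\|v-aw\|$ and $R=\sqrt{\|v\|^2+a^2}$. Then $P\ge a\sqrt{1-c^2}>7K/2$. Also $\langle v-aw,w\rangle\le P/2$, since subtracting $aw$ cannot decrease the angle with $w$. By (15), $\psi_w(v)=P$ and $\nabla\psi_w(v)=(v-aw)/P$. Moreover,

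$$|P-R|\le\frac{|P^2-R^2|}R\le2ac,\qquad\Big\|\nabla\psi_w(v)-\frac vR\Big\|\le\frac{|P-R|+a}R\le1+2c.$$

Use the rule $b_v=R+2ac-\sigma$ and $p_v=v/R$. It satisfies $b_v\ge\psi_w(v)-\sigma$. For every $d$,

$$b_v+\langle p_v,d\rangle-\tfrac12\|d\|^2-\psi_w(v+d)\le4ac-\sigma+(1+2c)\|d\|-\tfrac12\Big(1-\frac2K\Big)\|d\|^2\le0$$

by (16). Thus (6) holds.

Choose $\ell$ so that $S:=K(\ell+5)>r+K/2$. Every $(r,\alpha)$-nearly stationary point lies in $B(Sw,r+K/2)$. Lemma 5 proves the theorem with $q=(1-c^2)^{-1/2}$. □

## 6. Conclusions

We have considered the sum of a convex function with an inexact oracle and an exactly known weakly convex function. With $\eta=\rho$, the error bound (2) of [1] yields near stationarity for $\sigma<\sigma^*(r,\alpha)$, and the objective error $(1+\rho/\mu)\sigma$ under the PL inequality. No method making subexponentially many calls in the dimension can improve either statement by a fixed factor.

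Our bounds do not determine the exact exponential rate above the threshold. For near stationarity with $r\ge2\sigma/\alpha$, the base of the power $(N-1)/2$ lies between $(\beta+7)/8$ and $\beta$. For $\beta>1$ and smaller radii, we have given only the lower bound.
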